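# Optimal Finite Sample Bounds for Radius PRMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic roadmap (PRM) needs a sample budget before it can be expected to find a path of clearance $\delta$. We determine the worst-case budget for uniform random samples in dimension $d\ge2$, when the connection radius is at least $2\delta$ and the planner also tests the start–goal segment. Let $W$ be the free volume divided by the volume of a cylinder of radius $\delta$ and length $\delta$. For $W\ge42$ and failure probability $\gamma\le1/2$, we show that $\Theta(W\ln(W/\gamma))$ samples are necessary and sufficient. The constants are absolute, and the bound holds for one query or for all $\delta$-clear queries at once. For fixed $\gamma$, this improves the radius PRM guarantee of Shaw et al. by a factor $\Omega(2^dd^{3/2})$. It also improves by a factor of order $\sqrt d$ on the bound obtained by covering the space with balls of the full radius $\delta$. For connection radius $2\delta$, we find the exact leading constant of the all-queries problem when $d$, $W$ and $\ln(W/\gamma)/d$ tend to infinity.

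## 1 Introduction

A task and motion planner calls a PRM many times, and each call needs a rule for how many samples to draw. Shaw, Curtis, Kaelbling, Lozano-Pérez and Roy [1] proved such a rule in terms of the clearance $\delta$ alone, with no reference to path length. Let $p$ be the probability that a sample lands in a given free ball of radius $\delta$. Their Theorem 1 states that a PRM with connection radius $2\delta$ succeeds with probability $1-\gamma$ once

$$
n\ \ge\ \frac{2^d}{p}\,\max\Big\{4\log_2\frac2\gamma,\ \ 8d\log_2\frac{13\cdot2^d}{p}\Big\}. \tag{1}
$$

They report that even a numerical refinement of (1) is too loose for practical use.

Part of the loss can be removed with known tools. The proof of (1) asks the samples to form a net of radius $\delta/2$, whereas Tsao et al. [2] and Dayan et al. [3] show that a net of radius close to $\delta$ is enough, with connection radius close to $2\delta$. A union bound then gives, in fixed dimension, a budget with leading term $p^{-1}\ln(1/(p\gamma))$. We regard this as the bound to beat. Covering can go no further, because that many samples are needed, to first order, just to hit the disjoint $\delta$-balls in a large cube.

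This paper shows that a roadmap succeeds before its samples cover the space. An empty ball does not block a passage, since an edge can jump across it. What matters is whether each sample has a neighbor further along the path. We prove a sharp lower bound on the volume available to such a neighbor, valid for every continuous path. It replaces $p$ by a probability $q$ that is larger in every dimension $d\ge2$, by a factor $\Theta(\sqrt d)$.

For connection radius at least $2\delta$, and with the start–goal segment tested, a given query fails with probability at most $(n+1)e^{-(n-1)q}$ (Theorem 1). We extend the guarantee to all queries at once (Theorem 2). We then show that the resulting budgets are optimal up to absolute constants, for $\gamma\le1/2$ and for free spaces above a small minimum volume (Theorem 4 and Corollary 1). At radius $2\delta$, a different argument gives the exact leading constant in a high-dimensional limit (Theorem 3).

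## 2 Background and Problem Formulation

Let $d\ge2$, and let $X_{free}\subset\mathbb R^d$ be a Borel set of finite positive volume. We write $B_s(x)$ for a closed ball and $\omega_d$ for the volume of the unit ball in $\mathbb R^d$.

**Definition 1 (Clearance).** The *tube* of a continuous path $\sigma:[0,1]\to\mathbb R^d$ is $\bigcup_tB_\delta(\sigma(t))$. The path is *$\delta$-clear* if its tube lies in $X_{free}$. A query $(x_s,x_g)$ is $\delta$-clear if some $\delta$-clear path joins its two points.

**Definition 2 (Radius PRM).** Draw $n\ge1$ independent uniform samples from $X_{free}$. For a query $(x_s,x_g)$, the vertices of the roadmap are the samples together with $x_s$ and $x_g$. Two vertices are adjacent if their distance is at most $r$ and the segment between them lies in $X_{free}$. The roadmap *answers* the query if it connects $x_s$ to $x_g$. The sample set is *$\delta$-complete* if every $\delta$-clear query is answered.

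This is the graph used in [2,3,4]. The query routine printed in [1] omits the test of the segment $[x_s,x_g]$. That test matters only for nearby endpoints, as we explain after Theorem 1. In all guarantees, "with probability at least" means that the event contains a measurable event of that probability.

Our parameters are

$$
W=\frac{\operatorname{vol}(X_{free})}{\omega_{d-1}\delta^d},\qquad
p=\frac{\omega_d\,\delta^d}{\operatorname{vol}(X_{free})},\qquad
q=\frac{\nu_d\,\delta^d}{\operatorname{vol}(X_{free})},
$$

where

$$
\nu_d=\frac{\omega_d}{2}+\int_{y\in\mathbb R^{d-1},\,|y|\le1}\Big(\sqrt{4-|y|^2}-1\Big)\,dy .
$$

For a unit vector $e$, the constant $\nu_d$ is the volume of

$$
D=\{b:\ \operatorname{dist}(b,\mathbb R_{\ge0}\,e)<1,\ \ |b+e|\le2\}.
$$

The set $D$ contains the open unit ball and more, and its chords parallel to $e$ have length between $\sqrt3-1$ and $2$. Hence

$$
\max\{\omega_d,\ (\sqrt3-1)\omega_{d-1}\}<\nu_d\le2\omega_{d-1}. \tag{2}
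$$

We also use $2/d\le\omega_d/\omega_{d-1}\le\pi/2$ and $\omega_d/\omega_{d-1}=\Theta(d^{-1/2})$. Thus $q>p$, $q=\Theta(1/W)$ and $q/p=\Theta(\sqrt d)$, with absolute constants.

## 3 Random Progress Bounds for Radius PRMs

We first need to know when points in two different free balls can see each other. Proofs of all results are in the supplemental section.

**Lemma 1 (Visibility through two balls).** *Let $a=c+u$ and $b=c'+v$, where $|u|,|v|\le\delta$. If $|c-c'|^2+2\langle u,v\rangle\le2\delta^2$, then $[a,b]\subset B_\delta(c)\cup B_\delta(c')$.*

Now slide a ball of radius $\delta$ along the path, and stop it at the last moment when it contains a given sample $a$. The next lemma measures how much of the remaining tube is adjacent to $a$. Throughout, $\ell=\sqrt3-1$.

**Lemma 2 (Forward volume).** *Let $\tau$ be a path that starts at $c$ and reaches distance $\ell\delta$ from $c$. Let $T$ be its tube, and let $|a-c|=\delta$. Then*

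$$
\operatorname{vol}\{b:\ \operatorname{dist}(b,\tau)<\delta,\ \ |a-b|\le2\delta,\ \ [a,b]\subset T\}\ \ge\ \nu_d\,\delta^d .
$$

Equality holds when $\tau$ is a long segment pointing directly away from $a$. A turn in the path can hide points from $a$, but the proof shows that it brings at least as many points into range.

If every sample that is not yet near the goal has a neighbor in its forward region, then a greedy walk reaches the goal. Only $n+1$ regions need to be hit, however long the path is.

**Theorem 1 (Radius PRM Guarantee).** *Let $r\ge2\delta$, and fix a $\delta$-clear query. The roadmap answers it with probability at least*

$$
1-(n+1)\,e^{-(n-1)q}.
$$

*In particular, let $q\le1$, $\gamma\in(0,1)$ and $L=\ln(1/(q\gamma))$. The success probability is at least $1-\gamma$ whenever*

$$
n\ \ge\ 1+\frac{L+\ln(2L+4)}{q}. \tag{3}
$$

The proof uses the edge $[x_s,x_g]$ only when $|x_s-x_g|\le\ell\delta$. For all other queries, Theorem 1 applies to the planner of [1] as printed. For the nearby queries, that planner satisfies Theorem 1 with $p$ in place of $q$.

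The covering proof of (1) certifies all queries simultaneously. We can do the same, with a budget of the same order as (3).

**Theorem 2 (All-Queries Guarantee).** *Let $r\ge2\delta$, $q\le1$, $0<\gamma\le1/2$ and $L=\ln(1/(q\gamma))$.*

*(a) For every $0<\varepsilon\le1/8$, the samples are $\delta$-complete with probability at least*

$$
1-\Big(\frac{11}{\varepsilon^2}\Big)^{d}\Big(n+\frac1q\Big)\exp\!\big(-(n-1)\,q\,(1-\varepsilon^2)^{d/2}\big).
$$

*(b) There is an absolute constant $C$ such that the samples are $\delta$-complete with probability at least $1-\gamma$ whenever*

$$
n\ \ge\ \frac1q\,\min\{\,CL,\ \ L+Cd\ln(L+d)\,\}.
$$

The first term of the minimum gives $O(W\ln(W/\gamma))$ uniformly in $d$. The second gives $(1+o(1))L/q$ for fixed $d$ as $L\to\infty$. Since $q>p$, this is strictly below the covering budget even in the plane.

## 4 The Sharp Constant in High Dimensions

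The greedy walk must allow for a sample on the axis of a passage. In high dimension such samples are rare, and the walk can avoid them. Almost all samples lie near the wall, and their offsets from the axis are nearly orthogonal.

Two wall points whose offsets have correlation $\rho$ are within distance $2\delta$ when their axial separation is at most $\delta\sqrt{2+2\rho}$. A denser sample contains pairs with larger $\rho$, so it bridges longer gaps. The gain stops at $\sqrt3\,\delta$, which is how far a query point on the axis can reach along the wall. The next theorem shows that no winding passage is asymptotically harder than these straight examples.

Let $n^*(d,W,\gamma)$ be the least $n$ that gives $\delta$-completeness at radius $r=2\delta$, with probability at least $1-\gamma$, in every free space with parameters $d$ and $W$.

**Theorem 3 (Sharp High-Dimensional Guarantee).** *Let $0<\gamma\le1/2$ and $\Lambda=\ln(W/\gamma)$. Suppose that $d\to\infty$, $W\to\infty$ and $\Lambda/d\to\infty$. Then*

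$$
n^*(d,W,\gamma)=(1+o(1))\,\frac{W\Lambda}{\sqrt{2+2\rho}},
\qquad
\rho=\min\Big\{\frac12,\ \sqrt{1-\Lambda^{-2/d}}\Big\}.
$$

The denominator tends to $\sqrt2$ when $\ln\Lambda=o(d)$, and it equals $\sqrt3$ when $\Lambda\ge(4/3)^{d/2}$. The hypotheses on $W$ and $\Lambda$ hold, for example, when $\delta\le1$ and the free volume is at least $e^{-O(d)}$.

## 5 Bound Tightness in Narrow Passageway Problems

We test Theorems 1 and 2 against two hallways. A straight hallway is hard for radius $2\delta$, and a zigzag hallway is hard for every radius.

**Theorem 4 (Hallway Lower Bound).** *Let $b=2$ and $r=2\delta$, or let $b=14$ and $r\in(0,\infty]$. Let $d\ge2$, $W\ge3b$ and $0<\gamma\le1/2$. There are a free space with parameter $W$ and a $\delta$-clear query in it for which success with probability at least $1-\gamma$ requires*

$$
n\ \ge\ \Big(\frac Wb-1\Big)\ln\frac{\lfloor W/b\rfloor-1}{2\gamma}.
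$$

Combining this with Theorem 2(b) and (2) settles the order of the budget.

**Corollary 1 (Worst-case sample complexity).** *For $d\ge2$, $W\ge42$, $0<\gamma\le1/2$ and $r\in[2\delta,\infty]$, the worst-case number of samples is $\Theta(W\ln(W/\gamma))$, with absolute constants. This holds both for a single $\delta$-clear query and for $\delta$-completeness.*

For fixed $d$, $r=2\delta$ and $W\to\infty$, the leading terms of our upper and lower bounds differ by the factor $2\omega_{d-1}/\nu_d$. This factor is about $1.18$ for $d=2$ and $1.54$ for $d=6$, and it is always below $2.74$.

Table 1 evaluates the formulas on the hallway benchmark of [1], whose volume is $2+(2\delta)^{d-1}$. Theorem 1 is within a factor of about two of the worst-case lower bound in these cases.

**Table 1.** Sample counts for $\delta=1/8$ and $\gamma=0.01$. The values from [1] are the outputs of its numerical bound, as reported in its Table 1. The last column concerns a hard free space of the same volume, not the benchmark itself.

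| $d$ | $\nu_d$ | Numerical bound of [1] | Thm. 2(a), $\varepsilon=1/8$ (all queries) | Thm. 1 (one query) | Thm. 4 (necessary) |
|---|---|---|---|---|---|
| 2 | 3.397 | $1.86\cdot10^4$ | $1.07\cdot10^3$ | $484$ | $261$ |
| 3 | 4.825 | $3.24\cdot10^5$ | $7.45\cdot10^3$ | $2.89\cdot10^3$ | $1.50\cdot10^3$ |
| 4 | 5.997 | $6.36\cdot10^6$ | $5.95\cdot10^4$ | $2.09\cdot10^4$ | $1.06\cdot10^4$ |
| 6 | 6.857 | $2.89\cdot10^9$ | $4.76\cdot10^6$ | $1.49\cdot10^6$ | $7.33\cdot10^5$ |

## 6 Related Work

The closest work is that of Shaw et al. [1], whose problem and parametrization we adopt. Kavraki et al. [5] and Dobson et al. [6] bound the failure probability by tiling one path with balls, so their bounds depend on its length. The recent analysis of layered roadmaps by Coumar et al. [7] also places balls along a reference path. Hsu et al. [8] use visibility parameters instead of clearance.

For deterministic samples, Tsao et al. [2], Dayan et al. [3], and Panasoff and Solovey [4] obtain guarantees from coverings. Their sample sets must work for every placement of obstacles, while our samples are drawn after the free space is fixed. The lower bound in [2] uses a solid torus, so the cross-section of a passage already appears there. The idea of fitting an edge inside two free balls is also from [2], and the identity behind Lemma 1 is classical.

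Requiring every node to have a neighbor closer to the destination is the idea of greedy routing. Wan et al. [9] analyzed it for random points in convex planar regions. Here progress is measured along an arbitrary clear path among obstacles, and Lemma 2 supplies the required geometry. Empty strips as the cause of disconnection in thin domains are discussed in [10]. The proof of Theorem 3 uses the standard random-graph device of finding an edge between any two large vertex sets, together with concentration of measure [11].

## 7 Conclusion

For connection radius at least $2\delta$, the worst-case sample budget of a PRM is governed by the cross-section of a passage rather than the volume of a ball. Corollary 1 determines this budget up to absolute constants, and Theorem 3 gives its leading constant in a high-dimensional limit. We have not determined the exact constant in any fixed dimension. Smaller connection radii and KNN PRMs are also not treated here.

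## Supplemental Proofs

We rescale so that $\delta=1$, and write $B(x)=B_1(x)$, $\kappa=\omega_{d-1}$ and $Z=\{z:B(z)\subset X_{free}\}$. Clear paths are exactly the paths in $Z$. Two points of $Z$ at distance at most $2$ are joined by a free segment. For upper bounds it therefore suffices to treat $r=2$, and the all-queries arguments need only consider $|x_s-x_g|>2$.

We use two standard packing bounds. For $\varepsilon\le1$, an $\varepsilon$-separated subset of $Z$ has at most $(2/\varepsilon)^d/p$ points. At most $(1+2s/\varepsilon)^d$ of them lie in any ball of radius $s$. Also $1/p\le2^d/q$, because $D$ lies in a ball of radius $2$.

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For $x_t=(1-t)a+tb$ with $t\in[0,1]$, expansion gives

$$
(1-t)|x_t-c|^2+t|x_t-c'|^2=|(1-t)u+tv|^2+t(1-t)|c-c'|^2. \tag{4}
$$

The right side is at most $(1-t)^2+t^2+2t(1-t)=1$. So $x_t$ lies in one of the two balls. ∎

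**Proof of Lemma 2.** Put $c=0$, and write $u=a$, a unit vector. Call the points of the set in the lemma *usable*. The open unit ball is usable. We count the remaining usable points sphere by sphere.

Fix $0<s<\ell$, and let $S$ be the sphere about $0$ of radius $R=\sqrt{1+s^2}$. The path contains a point $se$ with $|e|=1$. For a unit vector $f$, define the caps

$$
U(f)=\{b\in S:\langle b,f\rangle>s\},\qquad
V(f)=\{b\in S:\langle b,f\rangle>1-s^2/2\}.
$$

Write $|\cdot|$ for area on $S$. The areas $|U|$ and $|V|$ do not depend on $f$.

For $b\in U(e)$, put $v=b-se$. Then $|v|<1$ and $\langle v,e\rangle>0$. Since $|b-u|^2=2+s^2-2\langle b,u\rangle$, the point $b$ is farther than $2$ from $a$ exactly when $b\in V(-u)$. By Lemma 1, the segment $[a,b]$ lies in $T$ unless $b$ belongs to

$$
H=\{b\in U(e):\langle u,b-se\rangle>1-s^2/2\}.
$$

We claim that

$$
|H|+|U(e)\cap V(-u)|\le|V|. \tag{5}
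$$

This is clear if $H$ is empty. Otherwise it suffices to find a unit vector $f$ with $U(f)\cap U(e)=\emptyset$ and $|H|\le|U(f)\cap V(-u)|$.

*Case 1: $\langle u,e\rangle\ge0$.* Then $H\subset U(e)\cap V(u)$, and $f=-e$ works.

*Case 2: $\langle u,e\rangle<0$.* Write $u=\hat u\cos\alpha-e\sin\alpha$, where $\hat u\perp e$ is a unit vector and $0<\alpha\le\pi/2$. Every $b\in H$ satisfies

$$
1-s^2/2<\langle u,v\rangle\le\langle\hat u,v\rangle\cos\alpha,
\qquad \langle\hat u,b\rangle=\langle\hat u,v\rangle\le1 .
$$

Hence $\cos\alpha>1-s^2/2$ and $H\subset U(e)\cap V(\hat u)$.

Take $f=-\hat u\sin\alpha-e\cos\alpha$. The pairs $(e,\hat u)$ and $(f,-u)$ are both orthonormal, so $|U(e)\cap V(\hat u)|=|U(f)\cap V(-u)|$. Moreover, $|e+f|^2=2-2\cos\alpha<s^2$. A point $b\in U(e)\cap U(f)$ would give $2s<\langle b,e+f\rangle<Rs$, which is impossible since $R<2$. This proves (5).

The usable part of $S$ therefore has area at least $|U|-|V|$. On the other hand, $D\cap S=U(e)\setminus V(e)$. For $s<\ell$ we have $s<1-s^2/2$, so this set has area exactly $|U|-|V|$. For $s\ge\ell$ it is empty. Integrating over $R$ shows that the usable volume is at least $\operatorname{vol}(D)=\nu_d$. ∎

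### A.2 Proof of Theorem 1

We prove a slightly stronger statement, which we reuse below.

**Lemma 3 (Queries near one path).** *Fix a path $\sigma$ in $Z$. With probability at least $1-(n+1)e^{-(n-1)q}$, the roadmap answers every query $(x,y)\in Z^2$ with $|x-\sigma(0)|\le1/4$ and $|y-\sigma(1)|\le1/4$.*

**Proof.** If $|\sigma(0)-\sigma(1)|\le\ell$, then $|x-y|<2$, and the direct edge answers the query. Assume otherwise.

Let $T$ be the tube of $\sigma$. For $a\in T$, define

$$
\varphi(a)=\max\{t:|\sigma(t)-a|\le1\}.
$$

Call $a$ *terminal* if $|\sigma(\varphi(a))-\sigma(1)|\le\ell$. In that case $|\sigma(\varphi(a))-y|<1$. So $|a-y|<2$, and Lemma 1 with $v=0$ shows that $a$ is adjacent to $y$.

Suppose that $a$ is not terminal. Then $\varphi(a)<1$ and $|a-\sigma(\varphi(a))|=1$. Let $\tau_a$ be the arc of $\sigma$ from time $\varphi(a)$ until it first reaches distance $\ell$ from its starting point. Let $F(a)$ be the set that Lemma 2 assigns to $a$ and $\tau_a$. It has probability at least $q$, and its points are adjacent to $a$. Each $b\in F(a)$ lies in the open unit ball about some $\sigma(t)$ with $t\ge\varphi(a)$. By continuity, $\varphi(b)>\varphi(a)$. Since $\varphi$ is upper semicontinuous, the relation $b\in F(a)$ is Borel.

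Let $T_0$ be the tube of the initial arc of $\sigma$, stopped when it first reaches distance $\ell$ from $\sigma(0)$. By Lemma 2, $T_0$ has probability at least $q$. This arc stays within distance $\ell+1/4<1$ of $x$, so Lemma 1 makes every point of $T_0$ adjacent to $x$.

Consider the event that $T_0$ contains a sample and that $F(a)$ contains a sample for every nonterminal sample $a\in T$. Conditioning on each sample in turn, this event fails with probability at most

$$
(1-q)^n+n(1-q)^{n-1}\le(n+1)e^{-(n-1)q}.
$$

On the event, step from $x$ to a sample in $T_0$, and then repeatedly from $a$ to a sample in $F(a)$. The value of $\varphi$ increases strictly, so the walk reaches a terminal sample, which is adjacent to $y$. ∎

The first assertion of Theorem 1 follows. For (3), put $x=(n-1)q$. The failure probability is at most $(x+2)e^{-x}/q$, so we need $x-\ln(x+2)\ge L$. The left side increases with $x$. The inequality holds at $x=L+\ln(2L+4)$, because $\ln(2L+4)\le L+2$. ∎

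For the planner without the direct edge, take $T_0=B(x_s)$. Call $a$ terminal when $\varphi(a)=1$, and otherwise let $F(a)$ be the open unit ball about $\sigma(\varphi(a))$. The same walk gives the bound with $p$ in place of $q$.

### A.3 Proof of Theorem 2

To keep the dimension out of the union bound, we need a family of nearly disjoint regions.

**Definition 3 (Cell).** Let $e$ be a unit vector, and let $c:[0,h]\to Z$ be a Borel map with $\langle c(t)-c(0),e\rangle=t$. The *cell* with axis $e$, length $h$ and spine $c$ is

$$
Q=\{c(t)+u:\ 0\le t\le h,\ u\perp e,\ |u|\le1\}\subset X_{free}.
$$

We call $u$ the *offset* of the point $c(t)+u$.

By Fubini's theorem, $\operatorname{vol}(Q)=\kappa h$, and the offset of a uniform point of $Q$ is uniform in the unit ball of $e^\perp$. Any arc in $Z$ whose ends are $h$ apart contains the spine of a cell of length $h$. Indeed, take $e$ along the chord, and let $c(t)$ be the first point of the arc whose $e$-coordinate has advanced by $t$.

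**Lemma 4 (Separated cells).** *If the spines of $Q$ and $Q'$ are at distance at least $s\in(0,2)$, then*

$$
\operatorname{vol}(Q\cap Q')\le d\,(1-s^2/4)^{(d-2)/2}\operatorname{vol}(Q).
$$

**Proof.** The case $d=2$ is trivial. Otherwise, project orthogonally onto a two-dimensional subspace containing both axes. The image of $Q$ has area $2h$, where $h$ is the length of $Q$.

Both axial coordinates are constant on each fiber. So the part of $Q\cap Q'$ in a fiber lies in two unit balls whose centers are at least $s$ apart, and hence in one ball of radius $\sqrt{1-s^2/4}$. This gives

$$
\operatorname{vol}(Q\cap Q')\le2h\,\omega_{d-2}(1-s^2/4)^{(d-2)/2}.
$$

Finally, $2\omega_{d-2}\le d\kappa$. ∎

**Proof of Theorem 2(a).** Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $Z$. Form a graph on $\mathcal N$ by joining points at distance at most $2\varepsilon$. By (4) with $u=v$, every edge of this graph is a segment of clearance $\delta'=\sqrt{1-\varepsilon^2}$.

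Give the edges positive weights so that distinct simple paths have distinct total weights. Call a path of minimum weight between its ends a *geodesic*. A geodesic is determined by its ends, and its subpaths are geodesics.

Take a clear query with $|x_s-x_g|>2$, and choose net points within distance less than $\varepsilon$ of its ends. The open $\varepsilon$-balls about $\mathcal N$ cover its clear path, so these two net points lie in one component of the graph. Run the proof of Lemma 3 on the geodesic between them, with clearance $\delta'$ in place of $1$. This is allowed because $\varepsilon\le\delta'/4$. Each region that must be hit now has probability at least $q'=q(1-\varepsilon^2)^{d/2}$. We count the regions that can occur over all queries.

The region $T_0$ is determined by a geodesic whose ends are within distance $\ell+2\varepsilon$ of each other. The number of possibilities is at most

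$$
\frac{(4/\varepsilon)^d}{q}\Big(\frac{2\ell+5\varepsilon}{\varepsilon}\Big)^d\le\frac{(11/\varepsilon^2)^d}{q}.
$$

For a given $a$, the region $F(a)$ is determined by the smallest subgeodesic containing $\tau_a$, since $\tau_a$ starts at the last point of that subgeodesic in $B_{\delta'}(a)$. The ends of the subgeodesic are within $1+2\varepsilon$ and $\sqrt3+2\varepsilon$ of $a$. The number of possibilities is at most

$$
\Big(\frac{(2+5\varepsilon)(2\sqrt3+5\varepsilon)}{\varepsilon^2}\Big)^d\le(11/\varepsilon^2)^d .
$$

A union bound, conditioning on each sample as before, proves (a). ∎

**Proof of Theorem 2(b).** Put $x=(n-1)q$, and take $\varepsilon^2=1/(64(L+d))$ in (a). The failure probability is at most

$$
\gamma\exp\Big(L+d\ln\big(704(L+d)\big)+\ln(x+2)-x+\frac{xd}{128(L+d)}\Big).
$$

This is at most $\gamma$ once $x\ge L+Cd\ln(L+d)-1$, for a large absolute constant $C$.

It remains to show that $n\ge CL/q$ also suffices. Consider all endpoints of clear queries with $|x_s-x_g|>2$. Let $\mathcal N$ be a maximal $1/8$-separated set of such endpoints, and put $M=|\mathcal N|$.

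For each pair $g,g'\in\mathcal N$, fix a clear path from $B_{1/8}(g)$ to $B_{1/8}(g')$ if one exists. Every query under consideration has its ends within $1/4$ of the ends of a fixed path. By Lemma 3, the failure probability is at most

$$
M^2(n+1)e^{-(n-1)q}.
$$

So it is enough to prove that $\ln M=O(L)$. The packing bound gives $M\le32^d/q$.

Each $g\in\mathcal N$ has a cell of length $1/24$ with spine in $B_{1/24}(g)$, and these spines are at least $1/24$ apart. By Lemma 4, any two of the cells overlap in a fraction at most

$$
\theta=d\,(1-1/2304)^{(d-2)/2}.
$$

Take $k=\min\{M,\lfloor1/\theta\rfloor+1\}$ of them. By inclusion–exclusion, their union has volume at least $k\kappa/48$. Thus $k\le48W\le96/q$.

It follows that either $M\le96/q$ or $1/\theta\le96/q$. In the second case $d=O(\ln(2/q))$, and we apply $M\le32^d/q$. In both cases $\ln M=O(\ln(2/q))=O(L)$. ∎

### A.4 Proof of Theorem 3

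Put $w=\sqrt{2+2\rho}\in[\sqrt2,\sqrt3]$. Fix $0<\varepsilon<1/20$, and then fix $\eta>0$ sufficiently small in terms of $\varepsilon$. The constants in $O(\eta)$ are absolute. All other asymptotic notation refers to the limit in the theorem, with $\varepsilon$ and $\eta$ fixed.

We use one published result [11, Section 2.3]. On a compact connected Riemannian manifold with Ricci curvature at least $c>0$, equipped with normalized volume, every $1$-Lipschitz function $G$ satisfies

$$
\Pr(G\le\mathbb EG-t)\le e^{-ct^2/2}\qquad(t\ge0).
$$

For any product of copies of the unit sphere $S^d\subset\mathbb R^{d+1}$, one may take $c=d-1$.

**Lemma 5 (Correlated pairs).** *Let $m\ge\Lambda/(2\sqrt d)$ and $\rho'\in\{0,\rho\}$, and let $E\subset\mathbb R^{d+1}$ be a subspace of bounded dimension. Let $\theta_1,\dots,\theta_m,\theta'_1,\dots,\theta'_m$ be independent and uniform on $S^d$. Call $(i,j)$ an $s$-match if $|\langle\theta_i,\theta'_j\rangle-\rho'|\le s$ and both points have projection of norm at most $s$ on $E$. For large $d$,*

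$$
\Pr(\text{there is no }3\eta\text{-match})\le\exp\big(-(d-1)\eta^2m/512\big).
$$

**Proof.** Let $\beta$ be the probability that $|\langle\theta_1,\theta_1'\rangle-\rho'|\le\eta$. We first check that $\beta\ge1/(8m)$.

If $\rho'\le\eta/2$, then $\beta\to1$. Otherwise $\rho'=\rho$. The density of the inner product is at least $\frac12(1-x^2)^{d/2}$. On $[\rho-\eta/2,\rho-\eta/4]$ we have $1-x^2\ge(1-\rho^2)(1+\eta^2/16)$. Since $(1-\rho^2)^{d/2}\ge1/\Lambda$, for large $d$ we get

$$
\beta\ge\frac{\eta\,(1+\eta^2/16)^{d/2}}{8\Lambda}\ge\frac1{8m}.
$$

Choose a subinterval of $[\rho'-\eta,\rho'+\eta]$ of probability exactly $1/(8m)$. Link $i$ to $j$ when $\langle\theta_i,\theta_j'\rangle$ falls in it. Condition on one link. By rotation invariance, another link shares one of its ends with probability less than $1/4$. Each end is still uniform, so its projection on $E$ exceeds $\eta$ with probability $o(1)$. Hence the number $Y\le m$ of isolated links that are $\eta$-matches satisfies $\mathbb EY\ge m/16$.

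Let $G$ be the Euclidean distance from the whole configuration to the set of configurations with no $3\eta$-match. If that set is empty, there is nothing to prove. To reach it, one end of each of the $Y$ disjoint matches must move by more than $\eta$. Therefore

$$
G\ge\eta\sqrt Y\ge\eta Y/\sqrt m,\qquad \mathbb EG\ge\eta\sqrt m/16 .
$$

The function $G$ is $1$-Lipschitz on $(S^d)^{2m}$. Apply the concentration inequality with $t=\mathbb EG$. ∎

**Upper bound.** Set

$$
n=\Big\lceil\frac{(1+5\varepsilon)W\Lambda}{w}\Big\rceil,\quad
\lambda=\frac nW,\quad
m=\Big\lceil\frac\lambda{\sqrt d}\Big\rceil,\quad
\Gamma=w-\varepsilon,\quad
k=\Big\lfloor\frac\Gamma\eta\Big\rfloor .
$$

Then $m=o(\lambda)$, and a region of volume $\kappa$ receives $\lambda$ samples on average.

*Step 1: a finite catalogue of cells.* Take a clear path with $|x_s-x_g|>2$, and set $z_0=x_s$. While $|z_i-x_g|>\eta$, let $z_{i+1}$ be the last point of the path in $B_\eta(z_i)$. Then $|z_{i+1}-z_i|=\eta$, and from $z_{i+1}$ on the path stays at distance at least $\eta$ from $z_i$. By compactness the process stops at some $z_J$, and $J\ge k$.

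For $i<J$, follow the path from $z_i$ until it first reaches distance $(1-\varepsilon)\eta$ from $z_i$. This arc gives a cell of length $(1-\varepsilon)\eta$. The spines of these cells are at least $\varepsilon\eta$ apart.

Fix a maximal $\eta$-separated set $\mathcal N\subset Z$, and round each $z_i$ to a point $g_i\in\mathcal N$ within distance $\eta$. Call a sequence of at most $k+1$ net points *short* if its consecutive points are within $3\eta$. By the packing bounds, there are at most $We^{O(d)}$ short sequences.

For each sequence $(g_i,\dots,g_{i+k-1})$ with $0\le i\le J-k$ that arises from some path, fix one such path and record its $k$ corresponding cells. These cells form the *catalogue*. Each has its spine within $2\eta$ of the corresponding net point.

*Step 2: two likely events.* Call a cell *rich* if it contains at least $4m$ samples. The first event is that every recorded $k$-tuple contains a rich cell.

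By Lemma 4, the union of a recorded tuple has volume at least

$$
(1-o(1))\,k(1-\varepsilon)\eta\,\kappa\ge(1-3\varepsilon)w\kappa .
$$

Its expected number of samples is thus at least $(1+\varepsilon)\Lambda$. Since $4km=o(\Lambda)$, the Chernoff bound shows that it has no rich cell with probability at most $e^{-(1+\varepsilon-o(1))\Lambda}$. As $d=o(\Lambda)$, the first event fails with probability at most $We^{O(d)}e^{-(1+\varepsilon-o(1))\Lambda}=o(\gamma)$.

The second event is that the following holds for all catalogue cells $Q,Q'$ (possibly equal), all short sequences, and both $\rho'\in\{0,\rho\}$. Here $E_0$ denotes the span of the differences of the points of the short sequence.

> Given two disjoint sets of $m$ samples, one in $Q$ and one in $Q'$, there is a sample in each whose offsets $u,v$ satisfy $\langle u,v\rangle=\rho'+O(\eta)$ and have projections of norm $O(\eta)$ on $E_0$.

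To bound its failure probability, fix the choices and two disjoint sets of $m$ sample indices. Condition on these samples lying in their cells. A uniform point of a $(d-1)$-dimensional unit ball is the projection of a uniform point of $S^d$. So we may realize the offsets by deleting, from independent uniform points of $S^d$, the last coordinate and the component along the cell's axis.

Apply Lemma 5 with $E$ spanned by $E_0$, the two axes and the last coordinate direction. A $3\eta$-match gives the required pair. Each cell has probability at most $\lambda/n$, so summing over the index sets bounds the failure probability by

$$
\Big(\frac{e\lambda}m\Big)^{2m}e^{-(d-1)\eta^2m/512}=e^{-\Omega(dm)}=e^{-\Omega(\Lambda\sqrt d)} .
$$

There are only $e^{O(\Lambda)}$ choices of cells, sequence and $\rho'$. So the second event also fails with probability $o(\gamma)$. From now on, assume both events.

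*Step 3: edges between nearby cells.* Return to a given path. Let $Q,Q'$ be catalogue cells with spines within $2\eta$ of $g_i,g_j$, where $0<j-i\le k$. We claim that any two disjoint sets of $m$ samples, one in each cell, are joined by an edge.

Use the short sequence $(g_i,\dots,g_j)$, and put $h=|g_i-g_j|\le\Gamma+O(\eta)$. Note that $\Gamma^2\le2+2\rho-2\varepsilon$. Write the pair supplied by the second event as $a=c+u$ and $b=c'+v$, with $c,c'$ on the spines. Then $|c-c'|=h+O(\eta)$. Every difference among $c,c',z_i,\dots,z_j$ has inner product $O(\eta)$ with $u$ and with $v$. In particular,

$$
|a-b|^2\le h^2+2-2\rho'+O(\eta).
$$

If $h^2\le2-\varepsilon/2$, take $\rho'=0$. Then $|a-b|<2$, and Lemma 1 shows that the segment is free.

Otherwise take $\rho'=\rho$. Again $|a-b|<2$. Write the points of the segment as $x_t=c_t+y_t$, where $c_t=(1-t)c+tc'$ and $y_t=(1-t)u+tv$. Since $\rho\le1/2$,

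$$
|y_t|^2\le1-t(1-t)+O(\eta).
$$

Choose $z=z_l$, with $l$ the integer nearest to $i+t(j-i)$. Then $|z-c|\le t\Gamma+O(\eta)$ and $|z-c'|\le(1-t)\Gamma+O(\eta)$. Hence

$$
\begin{aligned}
|z-c_t|^2&=(1-t)|z-c|^2+t|z-c'|^2-t(1-t)|c-c'|^2\\
&\le t(1-t)(\Gamma^2-h^2)+O(\eta)\\
&\le t(1-t)(1-\varepsilon)+O(\eta).
\end{aligned}
$$

The cross term $\langle c_t-z,y_t\rangle$ is $O(\eta)$. Thus $|x_t-z|^2\le1-\varepsilon t(1-t)+O(\eta)<1$ for $t\in[1/5,4/5]$, and the middle part of the segment is free.

Since $h^2\le3$, we also have

$$
|x_{1/5}-c|^2\le\tfrac3{25}+1-\tfrac4{25}+O(\eta)<1 .
$$

By convexity, the first fifth of the segment lies in $B(c)$. Symmetrically, the last fifth lies in $B(c')$. This proves the claim.

*Step 4: attaching the query.* Let a catalogue cell have its spine within $2\eta$ of $g_i$, where $i\le k$. Apply the second event with $Q=Q'$ and the sequence $(g_0,\dots,g_i)$. Among any $2m$ samples of the cell there is one, $b=c+v$, such that

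$$
|v\pm(c-x_s)|^2\le\Gamma^2+1+O(\eta)<4 .
$$

So $|b-x_s|<2$, and the midpoint of $[x_s,b]$ lies in both $B(x_s)$ and $B(c)$. Therefore $b$ is adjacent to $x_s$. The same argument applies to $x_g$ when $i\ge J-k$.

*Step 5: the walk.* By the first event, any $k$ consecutive indices in $\{0,\dots,J-1\}$ include an index $i$ for which a rich catalogue cell has its spine within $2\eta$ of $g_i$. List all such indices in order, with one rich cell for each. The first index is less than $k$, the last is at least $J-k$, and consecutive indices differ by at most $k$.

By Step 4, more than $2m$ samples of the first cell are reachable from $x_s$. Suppose one listed cell has more than $2m$ reachable samples. By Step 3, the next has fewer than $m$ unreachable samples, so it too has more than $2m$ reachable ones. In the last cell, Step 4 provides a reachable sample adjacent to $x_g$. Hence $n^*\le n$ for large $d$.

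**Lower bound.** Set $\lambda=(1-\varepsilon)\Lambda/(w+\varepsilon)$, $K=\lfloor W/8\rfloor$ and $w'=w+\varepsilon/2<2$. We first use a Poisson sample with $\lambda$ points per volume $\kappa$.

The free space will be built from $K$ straight blocks of length $6$ and radius $1$. Any remaining volume is placed in a distant ball. Call a sample in a block *inner* if it is within distance $1-\eta$ of the axis. A block has $6\lambda(1-\eta)^{d-1}=o(\lambda)$ inner samples on average.

*Case 1: $\rho=1/2$.* Use $K$ disjoint tubes of segments of length $6$, and take the ends of each segment as a query. The start of a query is isolated if its block has no inner sample, no sample has axial coordinate in $[0,w']$, and the rear half-ball is empty. Indeed, every other sample of the tube is at squared distance more than $4$, because $w'^2+(1-\eta)^2>4$. Since $\omega_d=o(\kappa)$, these conditions hold with probability $e^{-w'\lambda-o(\lambda)}$.

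*Case 2: $\rho<1/2$.* Use the tube of one segment of length $6K$, with its ends as the query. In a block with axial coordinates $[0,6]$, require the slab $[2,2+w']$ to be empty, and require that there be no inner sample.

An edge across the slab must then join two samples of the block. Their transverse parts $y,y'$ satisfy $|y-y'|^2\le4-w'^2\le2-2\rho-\varepsilon$. As neither is inner, $\langle y,y'\rangle\ge\rho+\varepsilon/4$.

For fixed $y$, the set of such $y'$ lies in a ball of radius $(1-(\rho+\varepsilon/4)^2)^{1/2}$. In this case $(1-\rho^2)^{d/2}=1/\Lambda$. So the expected number of crossing pairs of non-inner samples is at most

$$
4\lambda^2\big(1-(\rho+\varepsilon/4)^2\big)^{(d-1)/2}=\lambda^2\cdot o(1/\Lambda)=o(\lambda).
$$

Condition on the non-inner samples to the left of the slab. Jensen's inequality then shows that there is no such pair with probability at least $e^{-o(\lambda)}$. The slab, the inner region outside it, and the non-inner region outside it are disjoint. So the block is cut with probability at least $e^{-w'\lambda-o(\lambda)}$.

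In both cases we have $K$ independent events, each forcing a failure. Each has probability at least $e^{-(w+\varepsilon)\lambda}=e^{-(1-\varepsilon)\Lambda}$. Eventually

$$
Ke^{-(1-\varepsilon)\Lambda}\ge\gamma e^{\varepsilon\Lambda}/9\ge4\gamma,
$$

so the Poisson roadmap fails with probability at least $1-e^{-4\gamma}\ge1.7\gamma$.

Let $n=\lfloor(1-\varepsilon)\lambda W\rfloor$. The Poisson sample has fewer than $n$ points with probability at most $e^{-\varepsilon^2\lambda W/2}$, which is $o(\gamma)$ because $W\to\infty$. Adding samples cannot cause a failure. So $n$ uniform samples fail with probability greater than $\gamma$, and $n^*>n$. Letting $\varepsilon\to0$ in both bounds proves the theorem. ∎

### A.5 Proof of Theorem 4

Let $K=\lfloor W/b\rfloor-1\ge2$. We construct a tube containing $K$ slabs that overlap only in null sets. Their average probability will be at most $b/W$, and the query will fail if any slab contains no sample. The query consists of the ends of the central path. A distant ball brings the total volume up to $W\kappa$.

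*The straight hallway ($b=2$).* Take the tube of a segment of length $2K$. Its volume is $2K\kappa+\omega_d\le W\kappa$. Cut its cylindrical part into $K$ closed slabs of length $2$, each of probability $2/W$. An edge across an empty slab would have length greater than $2$.

*The zigzag hallway ($b=14$).* Start at the origin and take $2K$ steps of length $5$, alternately in the first and second coordinate directions. The tube has volume at most $2K(5\kappa+\omega_d)\le14K\kappa$.

Put $\xi=x_1+x_2$ and $\zeta=x_1-x_2$. On the path, $\zeta=\operatorname{dist}(\xi,10\mathbb Z)$. A displacement of norm at most $1$ has $|\Delta\xi|+|\Delta\zeta|\le2$. So throughout the tube,

$$
|\zeta-\operatorname{dist}(\xi,10\mathbb Z)|\le2 .
$$

The slabs are the parts of the tube with $10j\le\xi\le10j+10$, for $0\le j<K$. A free segment spanning one would have $\zeta\le2$ at both faces and $\zeta\ge3$ halfway between them. This is impossible because $\zeta$ is affine on the segment. So no edge of any length crosses an empty slab.

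*Counting empty slabs.* Let the slabs have probabilities $p_j$, and let $Y$ be the number of empty ones. By convexity,

$$
\mu=\mathbb EY=\sum_j(1-p_j)^n\ge K(1-b/W)^n .
$$

Since $1-p_i-p_j\le(1-p_i)(1-p_j)$, we have $\mathbb EY^2\le\mu+\mu^2$. The Cauchy–Schwarz inequality gives $\Pr(Y>0)\ge\mu/(1+\mu)$.

Success with probability at least $1-\gamma$ therefore forces $\mu\le\gamma/(1-\gamma)\le2\gamma$. Using $-\ln(1-b/W)\le(W/b-1)^{-1}$, we obtain

$$
n\ge\Big(\frac Wb-1\Big)\ln\frac K{2\gamma}. \qquad ∎
$$
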